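\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}

\title{The Optimal Cost of Private Multi-sampling\\ for Arbitrary Distribution Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $s$ records from an unknown member of a distribution family suffice to release one highly accurate sample under approximate differential privacy. We determine how many records are needed, in the worst case over families, to release $m$ samples that are jointly close in total variation to $m$ independent draws. Up to subpolynomial factors, the answer is
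\[
 \min\{\,ms,\ m+s^{3/2}\sqrt m\,\}.
\]
The upper bound transforms any such sampler and assumes no structure on the family. After a start-up cost of $s^{3+o(1)}$ records, each private sample costs polylogarithmically many records.

For Gaussians, Zare Moayedi, Yassaee, and Ebrahimi obtained the smaller rate $\wt\Theta(m+s\sqrt m)$. We show that this rate already fails for a family of mixtures of two spherical Gaussians. For that family, sharing the input saves essentially nothing until $m$ exceeds $s$, and the cubic start-up cost is necessary.
\end{abstract}

\section{Introduction}

A private sampler receives independent records from an unknown distribution $P$ and releases a new draw from $P$ under differential privacy~\cite{RSSS}. A synthetic dataset requires many draws. An analyst can treat it as real data when its joint distribution is close to $P^{\otimes m}$. If one accurate draw costs $s$ records, then running the sampler on disjoint blocks gives $m$ draws from $ms$ records. Cheu and Nayak~\cite{CN} formalized this baseline and asked whether the factor $m$ can be avoided for Gaussians.

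Zare Moayedi, Yassaee, and Ebrahimi~\cite{ZYE} showed that it can. At constant $\varepsilon$, one $d$-dimensional Gaussian sample costs $s=\wt\Theta(d)$ records~\cite{IKM}, and they proved that $m$ samples cost $\wt\Theta(m+s\sqrt m)$. Their construction resamples the data conditional on a sufficient statistic.

Most families have no useful sufficient statistic, but privacy alone suggests the same rate for all of them. Subsampling and composition allow $m$ calls to any private sampler on a shared pool of $\wt O(s\sqrt m)$ records. The obstacle is accuracy, since all outputs inherit the sampling error of the pool.

\begin{quote}
\emph{For an arbitrary distribution family, how does the cost of one private sample determine the cost of a private dataset?}
\end{quote}

\paragraph{This work.}
We answer this question up to subpolynomial factors. The worst-case cost is $ms$ for $m\le s$, it is $s^{3/2}\sqrt m$ for $s\le m\le s^3$, and it is $m$ for $m\ge s^3$.

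Our \textbf{first} contribution is a method that removes the sampling error from a vector of polynomial functionals of $P$ and leaves independent Gaussian noise. Our \textbf{second} contribution represents every accurate private sampler by functionals to which this method applies. Our \textbf{third} contribution is a matching lower bound for an explicit family of Gaussian mixtures.

\subsection{Our results}

\begin{definition}
A mechanism $M$ is \emph{$(\varepsilon,\delta)$-private} if $\Pr\{M(x)\in E\}\le e^\varepsilon\Pr\{M(x')\in E\}+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one record. A mechanism $M:\X^n\to\X^m$ has \emph{joint error $\alpha$ on $P$} if $M(X)$ is within total variation distance $\alpha$ of $P^{\otimes m}$ when $X\sim P^{\otimes n}$. For $m=1$ we call $M$ a \emph{sampler}.
\end{definition}

We fix $\varepsilon=1$. Subsampling extends the upper bound to smaller $\varepsilon$ at a factor $O(1/\varepsilon)$. A sampler is \emph{highly accurate} if its error and its additive privacy parameter are quasi-polynomially small. The Gaussian samplers of~\cite{GHKM,IKM} achieve this at a polylogarithmic cost.

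\paragraph{Multi-sampling for every family.}
\begin{theorem}[Upper bound, informal]
Suppose a family has a highly accurate private sampler using $s$ records. For every fixed $\eta>0$, there is a $(1,\delta)$-private mechanism with $m$ outputs and joint error $\alpha$ on the family that uses
\[
 \min\Bigl\{ms,\ \wt O\bigl(m+(sm/\alpha)^\eta\,s^{3/2}\sqrt m\bigr)\Bigr\}
\]
records. The tilde hides powers of $\log(sm/(\alpha\delta))$.
\end{theorem}

The mechanism is built from the sampler alone and does not need to know the family. It integrates against the sampler's output distributions, and we make no claim about running time. Its outputs are independent up to the joint error, whereas those of~\cite{ZYE} are exactly independent.

\paragraph{Lower bounds and optimality.}
\begin{theorem}[Lower bound, informal]
For every large $s$, there is a family of mixtures of two identity-covariance Gaussians that has a highly accurate private sampler using $\wt O(s)$ records. For every large $m$, releasing $m$ private samples from this family with joint error $1/3$ requires $\Omega(\min\{ms,\ m+s^{3/2}\sqrt m\})$ records.
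\end{theorem}

\begin{table}[h]
\centering
\caption{Cost of $m$ jointly accurate private samples in terms of the cost $s$ of one, up to subpolynomial factors.}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Family & Reference & Upper bound & Lower bound\\
\midrule
Gaussians & \cite{ZYE} & $m+s\sqrt m$ & $m+s\sqrt m$\\
Worst case & \cite{CN,ZYE} & $ms$ & $m+s\sqrt m$\\
Worst case & \textbf{This work} & $\min\{ms,\,m+s^{3/2}\sqrt m\}$ & $\min\{ms,\,m+s^{3/2}\sqrt m\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

\paragraph{Privacy and stability.}
Private algorithms can be made perfectly generalizing with quadratic overhead~\cite{Stab}. Accordingly, about $s^2$ records give a constant-accuracy approximation to $P$, and our construction starts from one. We handle the additive privacy parameter by truncating a chain of conditional densities, as in the analysis of max-information~\cite{RRST}. Our last step combines propose-test-release~\cite{DL} with stable subsets~\cite{KL23}.

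\paragraph{Functionals and reductions between experiments.}
Expanding a functional around a pilot estimate is the basis of higher-order influence functions~\cite{RLTV}. That method reduces bias, while we need to control an entire distribution. Subtracting the sampling covariance from the added noise appears in the Gaussian sampler of~\cite{GHKM}. Approximating a signed kernel by a Markov kernel is the approach to reductions in~\cite{LBP}. Our linear building block uses both ideas.

\paragraph{Lower bounds.}
Like~\cite{ZYE}, we study a cross-moment of the released batch and bound its agreement with individual records, in the tradition of fingerprinting~\cite{BUV}. To go beyond $s\sqrt m$, we combine this bound with a variance test in a direction that the mechanism cannot locate.

\paragraph{Organization.}
Section~\ref{sec:tech} outlines the arguments and Section~\ref{sec:prelim} states the tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems. Two supporting calculations are in the appendices.

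\section{Techniques}\label{sec:tech}

\subsection{Multi-sampling from any private sampler}

\paragraph{Step 1: Reduce to acceptance probabilities.}
Running the sampler on random records from a pool of size $n\gg s^2$ gives a distribution $R$ with $dP/dR\approx1\pm\gamma$, where $\gamma=s/\sqrt n$. We draw about $4m$ candidates from $R$ and use rejection sampling. It suffices to know their density ratios up to small, centered, \emph{independent} errors.

\paragraph{Step 2: Expand the density ratio.}
The sampler's output distribution is a polynomial in $P$. Privacy shows that its term of degree $r$ around the pool has size $\gamma^r$ at each candidate. As a vector over the candidates, this term has sampling error about $\sqrt{m/s}\,\gamma^r$ in its worst direction. For $r=1$ the error is small only when $n\gg ms$, which is no better than repetition.

An accurate sampler reproduces its input distribution. Hence the offending linear functionals of its output can also be measured directly on input records. This removes the large linear term. The quadratic term has error
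\[
 \sqrt{m/s}\,\gamma^2=s^{3/2}\sqrt m/n
\]
in its worst direction, and this determines the rate.

\paragraph{Step 3: Remove the remaining sampling error.}
An error that is small in every direction can still be visible in total variation. For a linear functional, we cancel it using random record weights and Gaussian noise of reduced covariance. For a polynomial functional, the required covariance depends on $P$. Its series expansion consists of new polynomial functionals that have higher degree but are smaller. We process these recursively.

\subsection{Lower-bound ideas}

The hard record contains a draw from $\frac12\N(\mu,I)+\frac12\N(-\mu,I)$, where $\mu=(a,b)\in\R^s\times\R^{s^2}$. It also contains a weak Gaussian observation of $a$ and an ordinary one of $b$. These observations make one private sample cheap.

The cross-moment $W$ of an accurate batch must have $a^\top Wb$ large. A mechanism could achieve this by copying cross-moments of its input, which privacy limits. It could also align $W$ with its noisy estimates of $a$ and $b$. That alignment increases $|Wb|$ detectably, and the mechanism knows too little about $b$ to compensate.

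\section{Preliminaries}\label{sec:prelim}

Sample spaces are standard Borel. We fix jointly measurable densities for the absolutely continuous parts of kernels. We write $Qf=\int f\,dQ$, and $\varphi_\Sigma$ is the density of $\N(0,\Sigma)$. The Hilbert, operator, and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. Operators act between separable Hilbert spaces, with vectors and scalars as special cases.

\begin{fact}[Operator Bernstein inequality~\cite{Minsker,Tropp}]\label{fact:bern}
Let $A_l$ be independent and centered with $\|A_l\|\le b$. Suppose $\|\sum\E A_lA_l^*\|$ and $\|\sum\E A_l^*A_l\|$ are at most $\sigma^2$, and $\sum\E\|A_l\|_F^2\le d\sigma^2$ with $d\ge1$. Then $\Pr\{\|\sum A_l\|>C(\sigma\sqrt u+bu)\}\le Cde^{-u}$ for $u\ge1$, where $C$ is universal.
\end{fact}

\begin{fact}[Uniform smoothness~\cite{HNTW}]
For $q\ge2$, let $\|A\|_q=(\E\tr|A|^q)^{1/q}$. If $\E[B\mid A]=0$, then $\|A+B\|_q^2\le\|A\|_q^2+(q-1)\|B\|_q^2$.
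\end{fact}

Suppose each $A_S$ depends on independent variables indexed by $S$ and has mean zero in each of them. Applying the last fact to one variable at a time gives
\begin{equation}\label{eq:chaos}
 \Bigl\|\sum_SA_S\Bigr\|_q^2\le\sum_Sq^{|S|}\|A_S\|_q^2 .
\end{equation}

\begin{fact}[Brascamp--Lieb inequality~\cite{BL}]\label{fact:bl}
If a probability density $e^{-V}$ satisfies $\nabla^2V\succeq D^{-1}\succ0$, then $\Var f\le\E\langle\nabla f,D\nabla f\rangle$ under this density.
\end{fact}

\paragraph{Privacy tools.}
We use postprocessing, basic composition, and three standard bounds~\cite{DR}.
\begin{itemize}
\item For $\varepsilon\le1$, $k$ runs of an $(\varepsilon,\delta)$-private mechanism are $(\sqrt{2ku}\,\varepsilon+2k\varepsilon^2,\ k\delta+e^{-u})$-private.
\item Adding $\N(0,I)$ to two vectors at distance $\Delta$ gives privacy parameters $(\Delta\sqrt{2u}+\Delta^2/2,\ e^{-u})$ for that pair.
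\item Adding $\operatorname{Lap}(3)$ noise, clipped to $[-L,L]$, to a score of sensitivity one is $(1/3,\,3e^{-L/3})$-private. This follows by coupling with the unclipped noise.
\end{itemize}

\section{Private multi-sampling for arbitrary families}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $0<\eta\le1$ there are constants $c_0,C_0$ with the following property. Let $s,m\ge1$ and $0<\alpha,\delta\le1/2$. Put $L=\lceil c_0\log(sm/(\alpha\delta))\rceil$ and $\zeta=e^{-L^3}$. For every $(1,\zeta)$-private $\A:\X^s\to\X$, there is a $(1,\delta)$-private mechanism with $m$ outputs that uses at most
\[
 \min\Bigl\{ms,\ L^{C_0}\bigl(m+(sm/\alpha)^\eta s^{3/2}\sqrt m\bigr)\Bigr\}
\]
records and has joint error $\alpha$ on every $P$ on which $\A$ has error $\zeta$.
\end{theorem}

Repetition gives the bound $ms$, so assume $m\ge s$. Put $\theta=L^{-c_1}$. Let $n$ be the least multiple of $s$ that exceeds $\theta^{-2}(m+(sm/\alpha)^\eta s^{3/2}\sqrt m)$. The mechanism will use $O(n)$ records and $k=4m+L^2$ candidates. Define $p=s/n$, $\gamma=s/\sqrt n$, and $\rho=s^{3/2}\sqrt m/n$. Then
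\begin{equation}\label{eq:params}
 \frac mn\le\theta^2,\quad
 \gamma^2\le\rho\le\theta^2\Bigl(\frac{\alpha}{sm}\Bigr)^{\eta},\quad
 \sqrt{\frac mn}\,\gamma=\sqrt m\,p\le\rho,\quad
 \sqrt{\frac ms}\,\gamma^2=\rho,\quad
 mp\gamma^2=\rho^2 .
\end{equation}

\paragraph{Conventions.}
In this section, $c,C>0$ and implied constants depend only on $\eta$. A quantity is \emph{negligible} if it is at most $e^{-cL^3}$. We write $X\prec a$ if $\Pr\{|X|>L^Ca\}$ is negligible. A random function is \emph{moderate} if its supremum norm is at most $e^{CL}$ except with negligible probability.

Only finitely many constants occur. We choose $c_1$ large compared with all of them, so that $\theta$ absorbs every factor $L^C$. We then choose $c_0$ large, so that in particular $n\le e^L$.

The following rules hold for moderate functions, $a\ge e^{-CL}$, and $N\le e^{CL}$. For operators, moderation refers to the Hilbert--Schmidt norm, and expectations may be conditional.
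\begin{enumerate}
\item[(R1)] If $X\prec a$, then every conditional $L^2$ norm of $X$ is $\prec a$.
\item[(R2)] If $A_1,\dots,A_N$ are conditionally i.i.d.\ and $\|A_1\|\prec a$, then $\|\sum(A_l-\E A_l)\|\prec\sqrt N\,a$.
\item[(R3)] If these $A_l$ are vectors, then $\|\sum A_lA_l^*\|\prec N\|\E A_1A_1^*\|+a^2$.
\item[(R4)] If $\|\sum A_lA_l^*\|+\|\sum A_l^*A_l\|\prec a^2$ and $\xi$ is an independent standard Gaussian vector, then $\|\sum\xi_lA_l\|\prec a$.
\end{enumerate}
The first rule follows from Markov's inequality. The others follow from Fact~\ref{fact:bern} with $u=L^3$, after a truncation that changes the means negligibly.

For privacy we will track the effect of deleting records. Fix any set of at most $4L+3$ input positions. A tilde marks a quantity computed without the records in those positions, using the same candidates and the same other randomness.

\subsection{Removing sampling error from polynomial functionals}

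Let $\Omega=[s]\times\X$ and $\bar P=\operatorname{Unif}[s]\otimes P$. Attaching a random label to a record gives a draw from $\bar P$. A \emph{form of order $r$} is a possibly random map $T$ from $\Omega^r$ to a Hilbert space.

For $z\in(\Omega\cup\{*\})^r$, define $T[z]$ by integrating each starred argument against $\bar P$ and multiplying by $n^{-1/2}$ for each other argument. The \emph{value} of $T$ is $T[*]=\bar P^{\otimes r}T$. A \emph{test point} has a fixed pattern of stars, and its other entries are fresh independent draws from $\bar P$.

The form has \emph{size} $\prec a$ if $|T[z]|\prec a$ at test points of every pattern. It has \emph{gain} $\prec a$ if the operator
\[
 L^2(\bar P)\ni\psi\longmapsto\int\psi(\omega)\,T[\omega,z]\,\bar P(d\omega)
\]
has norm $\prec a$ for every position of the open argument $\omega$ and every test point $z$ in the other positions.

Let $v=L^2$. The signed density $\nu^*(w)=(1+w/v)\varphi_v(w)$ is nonnegative on $[-v,v]$. Let $\nu$ be its normalized restriction to this interval. Appendix~\ref{app:linear} proves the following linear identity.

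\begin{lemma}\label{lem:linear}
Let $u:\Omega\to\R^k$ satisfy $v|u|^2\le1/4$. Independently draw $N\sim\operatorname{Poisson}(n)$, $\omega_l\sim\bar P$, $w_l\sim\nu$, and $\xi\sim\N(0,I_k)$. Let $U$ have columns $u(\omega_1),\dots,u(\omega_N)$. Suppose
\[
 Y=Uw+(I-vUU^\top)^{1/2}\xi
\]
whenever $v\|U\|^2\le1/2$. Then the total variation distance from $Y$ to $\N(n\bar Pu,I)$ is at most $\Pr\{v\|U\|^2>1/2\}+4ne^{-v/2}$.
\end{lemma}

\begin{lemma}[Polynomial simulation]\label{lem:sim}
Consider $O(1)$ moderate $\R^k$-valued forms of positive order $O(1)$ and size $\prec\sqrt m\gamma$. Suppose those of order one have gain $\prec\theta$ and the others have gain $\prec\rho$. Let $\Phi$ be the sum of their values. There are a constant $\Gamma\ge1$ and a vector $h$, computed from the forms, $O(n)$ new records, and independent randomness, such that the following hold.
\begin{enumerate}
\item Jointly with the data that determine the forms, $h+\N(0,I)$ is within total variation distance $\alpha/4$ of $\Phi+\N(0,\Gamma I)$.
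\item If each difference $\wt T-T$ is moderate, independent of the new records and randomness, and of size $\prec\rho$, then $|\wt h-h|\prec\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
To process a form $T$ of order $r\ge1$, reserve $2n$ new records and draw $N,\omega_l,w,\xi$ as in Lemma~\ref{lem:linear}. Cap $N$ at $2n$, which matters with negligible probability. For $x\in\Omega^{r-1}$, let $U(x)$ have columns $T(\omega_l,x)/n$. A deleted record gives a zero column. Write $\sqrt{1-y}=1+\sum_{j\ge1}b_jy^j$, where $|b_j|\le1$. The \emph{children} of $T$ are
\[
 T^{(0)}(x)=U(x)w,\qquad
 T^{(j)}(x_1,\dots,x_{2j})=b_jv^j\,U(x_1)U(x_2)^\top\cdots U(x_{2j-1})U(x_{2j})^\top\xi .
\]
They can be formed without knowing $P$. When $v\|U[*]\|^2\le1/2$,
\begin{equation}\label{eq:children}
 \xi+\sum_{j\ge0}T^{(j)}[*]=U[*]w+\bigl(I-vU[*]U[*]^\top\bigr)^{1/2}\xi .
\end{equation}

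Initial forms have level zero, and the level of $T^{(j)}$ exceeds that of $T$ by $j$. If $r\ge2$, keep and process the children of level below $J=\lceil2/\eta\rceil$. If $r=1$, the children are constant vectors, and we keep those with $j\le L$. Each step either raises the level, or preserves it and lowers the order. Hence the number of processed forms is a constant, which we call $\Gamma-1$. Let $h$ be the sum of all vectors $\xi$ and all kept constants.

\emph{Sizes and gains.}
Suppose $T$ has order at least two, size $\prec\sigma\le\sqrt m\gamma$, and gain $\prec\rho$. The columns of $U[z]$ are $T[\omega_l,z]/\sqrt n$. By (R3) and \eqref{eq:params},
\begin{equation}\label{eq:U}
 \|U[z]\|_F\prec\sigma,\qquad \|U[z]\|\prec\rho+\sigma/\sqrt n\prec\rho .
\end{equation}
For a form of order one and gain $\prec\theta$, the same argument gives $\|U\|\prec\theta$.

The conditional mean of $T^{(0)}[z]=n^{-1/2}\sum_lw_lT[\omega_l,z]$ is $(N/n)(\E w_1)\,T[*,z]$. Apply (R2) to this sum, and also to the sum of operators obtained by opening one argument. This shows that $T^{(0)}$ has size $\prec\sigma$ and gain $\prec\rho$.

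For $j\ge1$, the vector $T^{(j)}[z]$ is a matrix of Hilbert--Schmidt norm $\prec\sigma\rho^{2j-1}$ applied to the independent vector $\xi$. So its size is $\prec\sigma\rho^j$. To bound its gain, open one argument $\omega$. Up to the factor $b_jv^j$, the form becomes $AV(\omega)B\xi$, where $V(\omega)$ is $U[\omega,z']$ or its transpose and $\|A\|\|B\|\prec\rho^{2j-1}$. The associated operator is $\sum_i\xi_iD_i$, with $D_i\psi=\int\psi(\omega)AV(\omega)Be_i\,d\bar P$. For unit $\psi$,
\begin{align*}
 \Bigl\|\sum_iD_iD_i^*\Bigr\|&\le\|A\|^2\|B\|^2\int\|V(\omega)\|^2\,d\bar P,\\
 \sum_i|D_i\psi|^2&\le\|A\|^2\|B\|^2\,\frac1n\sum_l\Bigl|\int\psi(\omega)T[\omega_l,\omega,z']\,d\bar P\Bigr|^2 .
\end{align*}
The first line is $\prec\rho^{4j}$ by \eqref{eq:U} and (R1). The second is $\prec\rho^{4j}$ uniformly in $\psi$, by the gain of $T$. Rule (R4) gives gain $\prec\rho$.

By induction, a processed descendant of level $j$ is moderate and has size $\prec\sqrt m\gamma\rho^j$ and gain $\prec\rho$. In every step, $v\|U[*]\|^2\le1/2$ except with negligible probability. The omitted part of \eqref{eq:children} is then bounded by a geometric series. Its norm is $\prec\sqrt m\rho^J\le\theta\alpha$ if $r\ge2$, and $\prec2^{-L}\sqrt m$ if $r=1$.

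\emph{Distribution.}
After each step, consider the sum of the vectors $\xi$ drawn so far and the values of all kept, unprocessed forms, including the constants. Add an independent standard Gaussian vector for each remaining step, and one more. This sum starts as $\Phi+\N(0,\Gamma I)$ and ends as $h+\N(0,I)$.

One step replaces $T[*]+\N(0,I)$ by \eqref{eq:children} and drops the omitted part. For the replacement, condition on the past and apply Lemma~\ref{lem:linear} to $u(\omega)=T[\omega,*]/\sqrt n$. Since $|u|\prec\rho$, setting $u$ to zero where $v|u|^2>1/4$ has negligible effect. Dropping a vector costs at most its norm in total variation, because of the extra Gaussian. The errors of the $O(1)$ steps sum to at most $\alpha/4$.

\emph{Deletions.}
Suppose $\wt T-T$ has size $\prec\rho$. Each deleted column has norm $\prec\rho$, so $\|\wt U[z]-U[z]\|_F\prec\rho$. In particular, $\wt U[z]$ obeys the same operator bound as $U[z]$. Apply the argument for $T^{(0)}$ to $\wt T-T$, and then remove the $O(L)$ deleted terms. This shows that $\wt T^{(0)}-T^{(0)}$ has size $\prec\rho$.

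For $j\ge1$, change one factor at a time. This writes $(\wt T^{(j)}-T^{(j)})[z]$ as a matrix of Hilbert--Schmidt norm $\prec\rho$ applied to $\xi$. When $r=1$, the bound is uniform over $j\le L$, since $v\|U\|^2$ and $v\|\wt U\|^2$ are at most $1/2$. Induction proves the second claim.
\end{proof}

\subsection{Expanding a private sampler}

Split $n$ records, called the \emph{base}, into $s$ groups of size $1/p$. Let $\hat P_i$ be the empirical distribution of group $i$. After deletions it is replaced by the empirical distribution of the remaining records. Extend $\A$ multilinearly to signed measures in its $s$ arguments, and put
\[
 R=\A(\hat P_1,\dots,\hat P_s).
\]
For $\omega_a=(i_a,x_a)$ with distinct labels, let
\[
 \mathcal T_r(\omega_1,\dots,\omega_r)=\frac{s^r}{r!}\,\A(\mu_1,\dots,\mu_s),
 \qquad \mu_{i_a}=\delta_{x_a}-\hat P_{i_a},\quad \mu_i=\hat P_i\ \text{otherwise}.
\]
Set $\mathcal T_r=0$ if a label repeats. Let $T_r(\omega_1,\dots,\omega_r)$ be the density of this signed measure with respect to $R$, clipped to $[-n^r,n^r]$. We use the orders $1\le r\le r_0=\lceil4/\eta\rceil$. Deletions change the group weights little enough that $\pi=d\wt R/dR$ exists and is at most $2$.

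\begin{lemma}[Expansion]\label{lem:expand}
Let $y\sim R$ given the base, and let $z$ be a test point.
\begin{enumerate}
\item There is a function $f:\X\to[-1/2,1]$, depending on $P$ and the base, such that $P-(1+f)R$ has negligible expected total variation. Moreover, $f(y)\prec\gamma$ and $f(y)-\sum_{r=1}^{r_0}T_r[*](y)\prec\gamma^{r_0+1}$.
\item $T_r[z](y)\prec\gamma^r$. As a form with values in $L^2(R)$, $T_r$ has gain $\prec\gamma^r/\sqrt s$.
\item $\pi(y)-1\prec p$ and $(\wt T_r-T_r)[z](y)\prec p$. The latter bound improves to $p\gamma^r$ when $z$ has no stars.
\end{enumerate}
\end{lemma}

By part 1, fresh draws from $P$ and from $R$ are interchangeable in statements involving $\prec$.

\begin{proof}
\emph{A density with bounded marginals.}
Let $X\sim P^{\otimes s}$ and $Y=\A(X)$, and let $F$ be the distribution of $Y$. Let $Q_i$ be the distribution of $(Y,X_1,\dots,X_i)$. Privacy gives $Q_i(E)\le e\,(Q_{i-1}\otimes P)(E)+\zeta$. So the minimum of the measures $Q_i$ and $e\,Q_{i-1}\otimes P$ has mass at least $1-\zeta$. Its density $d_i$ with respect to $Q_{i-1}\otimes P$ satisfies $d_i\le e$ and $\int d_i\,P(dx_i)\le1$.

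Put $g=\prod_id_i$. By induction on $i$, the measure $g\cdot(F\otimes P^{\otimes s})$ is dominated by $Q_s$ and has mass at least $1-s\zeta$. Thus $g(x,y)F(dy)$ is a subprobability kernel dominated by $\A$, after a modification on a null set.

For $S\subseteq[s]$, let $g_S(x_S,y)$ be the integral of $g$ over the inputs outside $S$. Bound the factors with $i\in S$ by $e$ and integrate the others from last to first. This gives $g_S\le e^{|S|}$. The Hoeffding components $\hat g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g_{S'}$ therefore satisfy $|\hat g_S|\le4^{|S|}$. Each has mean zero in each of its inputs.

\emph{An operator bound.}
Fix $S'$, $x_{S'}$, and a unit $\psi\in L^2(F)$. Put $\Psi(x)=\int\psi(y)g(x,y)F(dy)$. Orthogonality and Cauchy--Schwarz give
\[
 \sum_{i\notin S'}\Var\bigl(\E[\Psi\mid x_{S'},X_i]\bigr)
 \le\E[\Psi^2\mid x_{S'}]\le\int\psi^2g_{S'}\,dF\le e^{|S'|}.
\]
For $i\notin S$, we have $\hat g_{S\cup\{i\}}=\sum_{S'\subseteq S}\pm(g_{S'\cup\{i\}}-g_{S'})$. The label $i$ is uniform under $\bar P$. Consequently, for fixed $x_S$, the kernel
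\begin{equation}\label{eq:fisher}
 ((i,x),y)\longmapsto\mathbf 1_{\{i\notin S\}}\,\hat g_{S\cup\{i\}}(x_S,x,y)
\end{equation}
defines an operator $L^2(\bar P)\to L^2(F)$ of norm at most $4^{|S|}/\sqrt s$. Its Hilbert--Schmidt norm is at most $4^{|S|+1}$. For $q=L^3$, interpolation bounds its Schatten $q$-norm by $C4^{|S|}/\sqrt s$.

\emph{Concentration over the base.}
Let $R^\circ$ and $T_r^\circ$ be the densities with respect to $F$ obtained by using $gF$ in place of $\A$, without clipping. Suppose $z$ has $j$ stars and $r-j$ records with distinct labels forming a set $A$. Write $\hat P_i=P+(\hat P_i-P)$ in every argument and expand. This gives
\begin{equation}\label{eq:hoeffding}
 T_r^\circ[z]=\frac{j!}{r!}\gamma^{r-j}\sum_{B\subseteq A}\ \sum_{S\cap A=\varnothing}
 (-1)^{j+|B|}\binom{|S|}{j}\,\hat g_{A\cup S}(x_{A\setminus B},\hat P_{B\cup S}).
\end{equation}
Each term averages over one base record from each group in $B\cup S$. The weights within a group have squared norm $p$, and $sp=\gamma^2$. For fixed $z$ and $y$, inequality~\eqref{eq:chaos} gives
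\begin{equation}\label{eq:moment}
 \|T_r^\circ[z](y)\|_q^2\le C\gamma^{2(r-j)}\sum_{B\subseteq A}(qp)^{|B|}\sum_{i\ge j}(64q\gamma^2)^i\le L^C\gamma^{2r}.
\end{equation}
Markov's inequality gives $T_r^\circ[z](y)\prec\gamma^r$.

The same estimate gives $R^\circ-g_\varnothing\prec\gamma$. Multilinearity gives $g_\varnothing=R^\circ+\sum_{r=1}^sT_r^\circ[*]$. In the part of this sum with $r>r_0$, the coefficient of $\hat g_S(\hat P_S)$ vanishes for $|S|\le r_0$ and has absolute value at most $2^{|S|}$ otherwise. That part is therefore $\prec\gamma^{r_0+1}$.

For the gain, open the argument with label $i$. The terms of \eqref{eq:hoeffding} with $i\in B$ carry an extra factor $\sqrt p\le s^{-1/2}$ in \eqref{eq:moment}. Together they have Hilbert--Schmidt norm $\prec\gamma^r/\sqrt s$. The other terms are operators of the type \eqref{eq:fisher}. Applying \eqref{eq:chaos} to them gives \eqref{eq:moment} with an extra factor $C/s$. Hence $T_r^\circ$ has gain $\prec\gamma^r/\sqrt s$.

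Deletions affect $O(L)$ groups. Each affected weight vector moves by $O(Lp)$ and retains squared norm at most $2p$. Change these groups one at a time. Only terms of \eqref{eq:hoeffding} that involve the changed group contribute, and they involve at least $\max\{j-1,0\}$ other groups in $S$. So \eqref{eq:chaos} gives
\[
 (\wt T_r^\circ-T_r^\circ)[z](y)\prec p\,\gamma^{r-j+\max\{j-1,0\}},\qquad
 (\wt R^\circ-R^\circ)(y)\prec p .
\]

\emph{Returning to $\A$.}
The measures $R$ and $\mathcal T_r(\omega)$, for $\omega\sim\bar P^{\otimes r}$, are linear combinations of measures $\A(x)$. Each $x$ is marginally distributed as $P^{\otimes s}$, and the total absolute coefficient is at most $e^{CL}$. So $R-R^\circ F$ and $\mathcal T_r(\omega)-T_r^\circ(\omega)F$ have negligible expected total variation. Also, $1-g_\varnothing\ge0$ has mean at most $s\zeta$ under $F$.

It follows that the complement of $\mathcal G=\{1/2\le R^\circ\le2\}$ has negligible expected mass under both $F$ and $R$. Except with negligible probability, clipping is inactive and $T_r(\omega)(y)$ differs negligibly from $T_r^\circ(\omega)(y)/R^\circ(y)$. Since $T_r$ is clipped and \eqref{eq:moment} bounds fourth moments, $T_r-\mathbf 1_{\mathcal G}T_r^\circ/R^\circ$ is negligible in mean square under $\bar P^{\otimes r}\otimes F$.

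This transfers all the pointwise and operator estimates to $T_r$, also after integrating starred arguments. The same comparison applies after deletions. Finally, take $f=\mathbf 1_{\mathcal G}(1/R^\circ-1)$ and use $\TV(F,P)\le\zeta$.
\end{proof}

\subsection{Removing the large linear term}

Draw candidates $y_1,\dots,y_k$ independently from $R$, and write $\mathsf E\psi=(\psi(y_j))_{j\le k}$. Let $\lambda=\theta^2/m$ and $\mathcal F=L^2(\operatorname{Unif}[s]\otimes R)$. Define the feature map $\phi(y)=\lambda^{-1/2}T_1[\,\cdot\,](y)\in\mathcal F$ and the operators
\[
 \mathsf C\psi=R(\psi\phi),\qquad G=I+\mathsf C\mathsf C^*,\qquad
 Ku=(\langle\phi(y_j),u\rangle)_{j\le k}.
\]
Here $\mathsf C:L^2(R)\to\mathcal F$ and $K:\mathcal F\to\R^k$. The forms we simulate are
\begin{equation}\label{eq:forms}
 S_0(i,x)=KG^{-1}(\phi(x)-R\phi),\qquad
 S_r=(\mathsf E-KG^{-1}\mathsf C)T_r\quad(1\le r\le r_0).
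\end{equation}
The form $S_0$ has order one. It restores from input records the component subtracted in the other forms.

\begin{lemma}\label{lem:forms}
The forms \eqref{eq:forms} satisfy all hypotheses of Lemma~\ref{lem:sim}, including the one on deletions. Moreover,
$\bigl|\sum_{r=0}^{r_0}S_r[*]-\mathsf Ef\bigr|\prec\theta\alpha$.
\end{lemma}

\begin{proof}
All the forms are moderate because of clipping. Put $\kappa=\gamma/\sqrt\lambda$. By \eqref{eq:params}, $\kappa\le\sqrt m$ and $\kappa/\sqrt n\le\gamma$. Lemma~\ref{lem:expand} and (R1) give $|\phi(y)|\prec\kappa$. Since $R(\phi\phi^*)\preceq G$, rule (R3) yields
\begin{equation}\label{eq:K}
 \|KG^{-1/2}\|\prec\sqrt m,\qquad \|G^{-1/2}\mathsf C\|\le1 .
\end{equation}

\emph{Values and sizes.}
Up to a negligible error, $P\phi-R\phi=\mathsf Cf$. With $\hat f=\sum_{r=1}^{r_0}T_r[*]$, the sum of the values is therefore $\mathsf E\hat f+KG^{-1}\mathsf C(f-\hat f)$. Its distance from $\mathsf Ef$ is $\prec\sqrt m\gamma^{r_0+1}\le\theta\alpha$.

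At a test point, $KG^{-1}$ is applied to one of the vectors
\begin{equation}\label{eq:three}
 u=\mathsf CT_r[z],\qquad u=P\phi-R\phi,\qquad u=(\phi(x)-R\phi)/\sqrt n .
\end{equation}
Each satisfies $|G^{-1/2}u|\prec\gamma$. Also $|\mathsf ET_r[z]|\prec\sqrt m\gamma$. Thus all sizes are $\prec\sqrt m\gamma$.

\emph{Gains.}
For $r\ge2$, apply (R3) to the rows $T_r[\,\cdot\,,z](y_j)\in L^2(\bar P)$. The gain of $\mathsf ET_r$ is $\prec\sqrt{m/s}\,\gamma^r+\gamma^r\prec\rho$. By \eqref{eq:K}, the gain of $KG^{-1}\mathsf CT_r$ is also $\prec\sqrt{m/s}\,\gamma^r\le\rho$.

For the forms of order one, we may compute second moments under $R$, because $P\le2R$ up to a negligible measure. The operator associated with $S_1$ is then
\[
 \sqrt\lambda\,(\mathsf E-KG^{-1}\mathsf C)\mathsf C^*
 =\sqrt\lambda\,\bigl(K-KG^{-1}(G-I)\bigr)=\sqrt\lambda\,KG^{-1}.
\]
Its norm is $\prec\sqrt{\lambda m}=\theta$. The second moment of $S_0[\omega]$ is at most $KG^{-1}K^*/n$, so $S_0$ has gain $\prec\sqrt{m/n}\le\theta$.

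\emph{Deletions.}
Embed $\wt{\mathcal F}$ isometrically in $\mathcal F$ by multiplying by $\sqrt\pi$. Part 3 of Lemma~\ref{lem:expand} gives $|\wt\phi(y)-\phi(y)|\prec p\kappa$. Hence
\[
 \|\wt K-K\|\prec\sqrt m\,p\kappa,\qquad \|\wt{\mathsf C}-\mathsf C\|\prec p\kappa,
\]
where $\wt{\mathsf C}\psi=R(\psi\pi\wt\phi)$. We also have $\wt G=I+\mathsf B\mathsf B^*$ for $\mathsf B\psi=R(\psi\sqrt\pi\,\wt\phi)$, and $\|\mathsf B-\mathsf C\|\prec p\kappa$. Since $p\kappa\le\rho$, this gives $\|G^{-1/2}\wt GG^{-1/2}-I\|\prec p\kappa$. Inverting and using \eqref{eq:K},
\[
 \|(\wt K\wt G^{-1}-KG^{-1})G^{1/2}\|\prec\sqrt m\,p\kappa .
\]
Each vector in \eqref{eq:three} satisfies $|G^{-1/2}(\wt u-u)|\prec p\kappa\gamma+p$. For the first and third, this follows directly from the bounds above. For the second, up to a negligible error,
\[
 \wt u-u=R\bigl((\wt\phi-\phi)(f+1-\pi)\bigr)+\mathsf C(1-\pi),
\]
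which gives the same bound. Finally, $|\mathsf E(\wt T_r-T_r)[z]|\prec\sqrt m\,p$. Every $\wt S_r-S_r$ therefore has size
\[
 \prec\sqrt m\,p\kappa\gamma+\sqrt m\,p\le\rho^2/\theta+\rho\le2\rho. \qedhere
\]
\end{proof}

\subsection{The complete mechanism and its guarantees}

Apply Lemma~\ref{lem:sim} to $LS_0,\dots,LS_{r_0}$. The factor $L$ does not affect its hypotheses. Fix the candidates and all data-independent randomness, and write $h_I$ for the result of deleting the positions $I$.

Call a set $I$ of size at most $4L+3$ \emph{stable} if $|h_{I'}-h_{I''}|\le1/L$ for all $I',I''\supseteq I$ of size at most $4L+3$. Every set of size exactly $4L+3$ is stable. The mechanism is as follows.
\begin{enumerate}
\item Draw each of $k$ candidates by running $\A$ on one random record from each base group.
\item Find a smallest stable set $I$. Add $\operatorname{Lap}(3)$ noise, clipped to $[-L,L]$, to $|I|$. If the result exceeds $L$, return a fixed batch.
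\item Draw $a=L\mathbf 1+h_I+\N(0,I_k)$.
\item Independently accept candidate $j$ with probability $a_j/(2L)$, clipped to $[0,1]$. Return the first $m$ accepted candidates, or a fixed batch if there are fewer.
\end{enumerate}

\paragraph{Privacy on every dataset.}
A candidate uses a given record with probability $p$. Conditional on using it, the probability of an event $E$ is at most $eR'(E)+\zeta$, where $R'$ is the candidate distribution on the neighboring dataset. Thus $R(E)\le(1+ep)R'(E)+\zeta$. Since $\sqrt m\,p\le\rho$, advanced composition makes step 1 $(1/3,\,k\zeta+e^{-L})$-private.

Now fix the candidates and two datasets that differ at position $i$. If $I$ is stable for one and $|I|<4L+3$, then $I\cup\{i\}$ is stable for both. So the score in step 2 has sensitivity one. If either run can pass the test, the two chosen sets $I,I'$ have size at most $2L+1$. The set $I\cup I'\cup\{i\}$ then has size at most $4L+3$ and gives the same vector $h$ on both datasets. By stability, the two means in step 3 are within $2/L$.

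Steps 2 and 3 therefore have privacy parameters $(1/3,3e^{-L/3})$ and $(1/3,e^{-L})$. Step 4 is postprocessing, so the mechanism is $(1,\delta)$-private.

\paragraph{Joint accuracy.}
There are $e^{O(L^2)}$ deletion sets. Lemmas~\ref{lem:sim} and~\ref{lem:forms} and a union bound show that $I=\varnothing$ is stable except with negligible probability. In that case the test passes. The same lemmas show that, jointly with the base and the candidates, $a$ is within total variation distance $\alpha/2$ of
\[
 \bigl(L(1+f(y_j))\bigr)_{j\le k}+\N(0,\Gamma I).
\]
For this vector, the acceptance decisions are independent given the base and the candidates. Since $f(y_j)\prec\gamma$, candidate $j$ is accepted with probability $(1+f(y_j))/2$, up to an error $e^{-cL^2}$.

With exactly these probabilities, the accepted candidates are independent draws from the normalization of $(1+f)R$. That distribution is negligibly close to $P$. At least $m$ candidates are accepted except with probability $e^{-cL^2}$. The total error is below $\alpha$, and the mechanism uses $O(n)$ records. This proves Theorem~\ref{thm:upper}. \qed

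\section{Lower bounds for a mixture of two Gaussians}\label{sec:lower}

For $\mu=(a,b)\in\R^s\times\R^{s^2}$, let $P_\mu$ be the distribution of the independent blocks
\[
 U\sim\N(a/\sqrt s,I),\qquad V\sim\N(b,I),\qquad Z=(G,H)\sim\N(\sigma\mu,I),
\]
where $\sigma$ is an unobserved uniform sign. Let $\mathcal P_s=\{P_\mu:|a|,|b|\le1\}$. The notation of this section is independent of Section~\ref{sec:upper}, and constants are universal.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following hold for $s,m\ge C$.
\begin{enumerate}
\item For every $0<\zeta\le1/2$, the family $\mathcal P_s$ has a $(1,\zeta)$-private sampler with error $\zeta$ that uses at most $Cs\log(1/\zeta)$ records.
\item Every $(1,s^{-3/2})$-private mechanism with $m$ outputs and joint error $1/3$ on $\mathcal P_s$ uses at least $c\min\{ms,\ m+s^{3/2}\sqrt m\}$ records.
\end{enumerate}
\end{theorem}

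For part 1, draw a sign $\sigma$ and let $B(u,v)=(u,v,\sigma\sqrt s\,u,\sigma v)$. Then $\|B\|^2=s+1$. For $n\ge2(s+1)$, the vector
\[
 \frac1n\sum_{i=1}^nB(U_i,V_i)+\N(0,\,I-BB^\top/n)
\]
has distribution $P_\mu$, and the noise covariance is at least $I/2$. Take $n$ to be a large multiple of $s\log(1/\zeta)$, and clip each summand to radius $O(s+\sqrt{s\log(n/\zeta)})$. By Gaussian concentration, clipping changes the result with probability at most $\zeta$. The sensitivity is a small multiple of $1/\sqrt{\log(1/\zeta)}$, which gives privacy.

For part 2, put $k=\min\{m,s\}$ and $\tau=30/\sqrt m$. Suppose for a contradiction that $n\le c_2s\sqrt{km}$, where $c_2$ is a small constant. Then
\begin{equation}\label{eq:small}
 n\tau\le30c_2\,s\sqrt k,\qquad n\tau^2\le900c_2\,s .
\end{equation}
Draw $\mu\sim\N(0,D)$ with $D=\diag(\tau I_s/s,\ \tau I_{s^2}/s^2)$, and then draw the input $X\sim P_\mu^{\otimes n}$.

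\subsection{Accuracy constrains the cross-moment}

Let $(g_j,h_j)$ be the $Z$ block of output $j$, and set $W=m^{-1/2}\sum_jg_jh_j^\top$. Replace $W$ by zero if $\|W\|_F>2s^{3/2}$. For a large constant $C_1$, consider the conditions
\begin{gather}
 \|W\|\le C_1s^{3/2}/\sqrt k,\qquad \bigl|\|W\|_F-s^{3/2}\bigr|\le C_1s^{3/2}/\sqrt k,\label{eq:t1}\\
 |Wb|\le\sqrt{\tau s}\,(1+C_1/\sqrt k),\label{eq:t2}\\
 a^\top Wb\ge15\tau .\label{eq:t3}
\end{gather}
Appendix~\ref{app:ideal} shows that, for a batch from $P_\mu^{\otimes m}$, these conditions and $|a|,|b|\le1$ hold with probability at least $0.95$. Joint accuracy therefore gives
\begin{equation}\label{eq:pass}
 \Pr\{\eqref{eq:t1},\ \eqref{eq:t2},\text{ and }\eqref{eq:t3}\text{ hold for the released batch}\}\ge0.6 .
\end{equation}

\subsection{The posterior and its mean}

Let $\mathcal E$ be the event that $\sum_iZ_iZ_i^\top-nI\preceq D^{-1}/2$. For independent $\xi_i\sim\N(0,D)$, Koltchinskii and Lounici~\cite{KL17} show that
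\[
 \E\Bigl\|\sum_{i\le n}\xi_i\xi_i^\top-nD\Bigr\|\le C\bigl(\sqrt{n\|D\|\tr D}+\tr D\bigr).
\]
Here $\|D\|=\tau/s$, $\tr D=2\tau$, and $\E|D^{1/2}\mu|^2\le2\tau^2/s$. Separating $\sigma_i\mu$ from the noise in $Z_i$ gives
\[
 \E\Bigl\|D^{1/2}\Bigl(\sum_iZ_iZ_i^\top-nI\Bigr)D^{1/2}\Bigr\|
 \le C\bigl(\sqrt{n\tau^2/s}+n\tau^2/s+\tau\bigr).
\]
By \eqref{eq:small}, $\Pr(\mathcal E)\ge0.99$.

The likelihood of $Z_i$ is proportional to $e^{-|\mu|^2/2}\cosh\langle\mu,Z_i\rangle$, and $(\log\cosh)''\le1$. On $\mathcal E$, the negative log-posterior given $Z_1,\dots,Z_n$ thus has Hessian at least $D^{-1}/2$. Further Gaussian observations only increase the Hessian. For all these posteriors, Fact~\ref{fact:bl} gives
\begin{equation}\label{eq:poincare}
 \Var f\le\frac{2\tau}s\E|\nabla_af|^2+\frac{2\tau}{s^2}\E|\nabla_bf|^2,\qquad
 \|\Cov(a)\|\le\frac{2\tau}s,\qquad\|\Cov(a,b)\|\le\frac{2\tau}{s^{3/2}} .
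\end{equation}
Write $\bar a=\E[a\mid X]$ and $\bar b=\E[b\mid X]$.

\begin{lemma}\label{lem:mean}
$\E[|\bar a|^2\mathbf 1_{\mathcal E}]\le8n\tau^2/s^2\le Cc_2\tau\sqrt k/s$.
\end{lemma}

\begin{proof}
Given $Z_1,\dots,Z_n$, the posterior is symmetric and has mean zero. The remaining data are equivalent to observing $dY_t=(a/\sqrt s,b)\,dt+dB_t$ for $0\le t\le n$, where $B$ is a Brownian motion. The filtering equation~\cite{LS} states that the posterior mean satisfies
\[
 d\bar a_t=s^{-1/2}\Cov_t(a)\,dB'_t+\Cov_t(a,b)\,dB''_t
\]
for a standard Brownian motion $(B',B'')$. Both matrices have rank at most $s$. By \eqref{eq:poincare}, each term contributes at most $4\tau^2/s^2$ per unit time in the It\^o isometry.
\end{proof}

\subsection{Privacy bounds the posterior cross-covariance}

Given $X$ and the signs $\sigma_1,\dots,\sigma_n$, the vectors $a$ and $b$ are independent Gaussians. The second has mean $\kappa\sum_i(V_i+\sigma_iH_i)$ and covariance $\kappa I$, where $\kappa=(s^2/\tau+2n)^{-1}$. Averaging over the signs gives
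\begin{equation}\label{eq:signs}
 \Cov(b\mid X)\succeq\kappa I,\qquad
 \Cov(a,b\mid X)=\kappa\sum_i\Cov(a,\sigma_i\mid X)H_i^\top .
\end{equation}

\begin{lemma}\label{lem:cross}
$\E\bigl[\,|\langle W,\Cov(a,b\mid X)\rangle|\;\mathbf 1_{\mathcal E}\,\mathbf 1_{\{|\mu|^2\le2\}}\bigr]\le Cc_2\tau$.
\end{lemma}

\begin{proof}
Fix $i$, the true parameter, and all data except $Z_i$. Tilt the posterior given those data by $e^{\langle z,\mu\rangle-|\mu|^2/2}$, and let $A(z)$ be the resulting mean of $a$. Then $\E[a\mid X,\sigma_i=\pm1]=A(\pm Z_i)$. Hence $\Cov(a,\sigma_i\mid X)$ equals $B(Z_i)$ times a scalar in $[0,1]$, where $B(z)=(A(z)-A(-z))/2$.

The event $\mathcal E$ implies $\sum_{l\ne i}Z_lZ_l^\top-nI\preceq D^{-1}/2$. We assume this weaker condition, which does not involve $Z_i$. It gives \eqref{eq:poincare} for every tilt. Since $\nabla A$ is the tilted covariance of $a$ and $\mu$,
\[
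 \|\partial_GB\|\le2\tau/s,\qquad \|\partial_HB\|_F\le\sqrt s\cdot2\tau/s^{3/2}=2\tau/s .
\]

First let $(G,H)$ be standard Gaussian, and fix a matrix $W'$ with $\|W'\|_F\le2s^{3/2}$. Put $\bar B(G)=\E_HB(G,H)$. This function has mean zero because $B$ is odd. The Gaussian case of Fact~\ref{fact:bl} gives
\[
 \E(\bar B^\top W'H)^2=\E|W'^\top\bar B|^2\le C\tau^2s,\qquad
 \E|B-\bar B|^2\le4\tau^2/s^2,\qquad \E|B|^2\le8\tau^2/s .
\]
The $L^4$ norms of $|W'H|$ and $|H|$ are $O(s^{3/2})$ and $O(s)$. By H\"older's inequality, the $L^{4/3}$ norms of $B^\top W'H$ and $|B||H|$ are both $O(\tau\sqrt s)$. When $|\mu|^2\le2$, the density of $Z_i$ relative to the standard Gaussian has $L^4$ norm at most $e^3$. Therefore
\[
 \E|B(Z_i)^\top W'H_i|\le C\tau\sqrt s,\qquad \E\,|B(Z_i)||H_i|\le C\tau\sqrt s .
\]

Now let $W'$ come from running the mechanism with $Z_i$ replaced by zero. It is independent of $Z_i$ under our conditioning. For each value of $Z_i$, apply privacy to the nonnegative function $W\mapsto|B(Z_i)^\top WH_i|$, which is at most $2s^{3/2}|B(Z_i)||H_i|$. Since the additive parameter is $s^{-3/2}$,
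\[
 \E|B(Z_i)^\top WH_i|\le e\,\E|B(Z_i)^\top W'H_i|+2\,\E\,|B(Z_i)||H_i|\le C\tau\sqrt s .
\]
Sum over $i$ in \eqref{eq:signs}. Using $\kappa\le\tau/s^2$ and \eqref{eq:small}, the total is at most $Cn\tau^2/s^{3/2}\le Cc_2\tau$.
\end{proof}

\subsection{Completing the proof}

By Lemmas~\ref{lem:mean} and~\ref{lem:cross} and Markov's inequality, with probability at least $0.9$ the event $\mathcal E$ holds and
\begin{equation}\label{eq:good}
 |\bar a|^2\le Cc_2\tau\sqrt k/s,\qquad |\langle W,\Cov(a,b\mid X)\rangle|\le Cc_2\tau .
\end{equation}
By \eqref{eq:pass}, there is such a pair $(X,W)$ that satisfies \eqref{eq:t1} and for which \eqref{eq:t2} and \eqref{eq:t3} hold with posterior probability at least $1/2$. Fix this pair. Conditioning on $W$ does not change the posterior given $X$, and all expectations below use that posterior.

By \eqref{eq:poincare} and \eqref{eq:t1}, $\Var|Wb|\le C\tau s/k$. Since \eqref{eq:t2} has probability at least $1/2$, it follows that
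\[
 \E|Wb|^2\le\tau s\,(1+C/\sqrt k).
\]
On the other hand, \eqref{eq:small} gives $\kappa\ge(\tau/s^2)(1-C/\sqrt k)$. By \eqref{eq:signs} and \eqref{eq:t1},
\[
 \E|Wb|^2\ge|W\bar b|^2+\kappa\|W\|_F^2\ge|W\bar b|^2+\tau s\,(1-C/\sqrt k).
\]
Thus $|W\bar b|^2\le C\tau s/\sqrt k$. Together with \eqref{eq:good}, this gives
\[
 \E[a^\top Wb]=\bar a^\top W\bar b+\langle W,\Cov(a,b)\rangle\le C\sqrt{c_2}\,\tau\le\tau
\]
for small $c_2$. For large $k$, inequality~\eqref{eq:poincare} also gives
\[
 \Var(a^\top Wb)\le\frac{2\tau}s\E|Wb|^2+\frac{2\tau}{s^2}\Bigl(\|W\|^2|\bar a|^2+\frac{2\tau}s\|W\|_F^2\Bigr)\le7\tau^2 .
\]
By Chebyshev's inequality, \eqref{eq:t3} has posterior probability at most $7/14^2<1/2$. This contradiction proves $n>c_2\min\{ms,\,s^{3/2}\sqrt m\}$.

For the linear term, take $a=0$ and $b=\pm3e_1/\sqrt m$. The two ideal batches are at total variation distance at least $0.99$. The two input distributions differ only in their $V$ blocks and are at distance at most $3\sqrt{n/m}$. Hence $3\sqrt{n/m}\ge0.99-2/3$, so $n=\Omega(m)$. The two bounds together prove Theorem~\ref{thm:lower}. \qed

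\section{Conclusion}

The cost of one highly accurate private sample controls the cost of a private dataset for every distribution family. The worst-case relation is $\min\{ms,\,m+s^{3/2}\sqrt m\}$, up to subpolynomial factors. It differs from the Gaussian relation because of the quadratic term of a sampler, and mixtures of two Gaussians show that this difference is unavoidable. It remains open to remove the factor $(sm/\alpha)^\eta$ and to attain the bound with polynomially many calls to the sampler.

\appendix

\section{Supporting estimate for the upper bound}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We have $\int\nu^*=1$ and $\int_{|w|>v}|\nu^*|\le2e^{-v/2}$, so $\|\nu-\nu^*\|_1\le4e^{-v/2}$. If $\Sigma-vuu^\top$ is positive definite, Gaussian convolution and integration by parts give
\begin{equation}\label{eq:one}
 \int\varphi_{\Sigma-vuu^\top}(y-wu)\,\nu^*(w)\,dw=\varphi_\Sigma(y)-\langle u,\nabla\varphi_\Sigma(y)\rangle .
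\end{equation}

Put $\mu=n\bar Pu$ and $\chi=\mathbf 1\{v\|U\|^2\le1/2\}$. For $0\le t\le1$, use $N\sim\operatorname{Poisson}(tn)$ and define
\[
 \Phi_t(y)=\varphi_{I-vUU^\top}\bigl(y-Uw-(1-t)\mu\bigr),\qquad p_t(y)=\E[\chi\Phi_t(y)].
\]
Then $p_0$ is the density of $\N(\mu,I)$, and $p_1$ is the subprobability density of $Y$ on $\{\chi=1\}$.

Let a superscript $+$ indicate that one more independent pair $(\omega,w)$ has been added. Differentiating the Poisson series gives
\[
 \partial_tp_t=\E[\chi\langle\mu,\nabla\Phi_t\rangle]+n\,\E[\chi^+\Phi_t^+-\chi\Phi_t].
\]
Adding a column cannot decrease $\|U\|$, so $\chi^+\le\chi$. On $\{\chi=1\}$, the covariance in $\Phi_t^+$ is at least $I/4$. We may therefore replace $\chi^+$ by $\chi$ to get an upper bound.

If the new weight had density $\nu^*$, that upper bound would vanish by \eqref{eq:one}. Using $\nu$ leaves a remainder of $L^1$ norm at most $4ne^{-v/2}$. Hence $\int(p_1-p_0)_+\le4ne^{-v/2}$. Adding $\Pr\{\chi=0\}$ proves the lemma.
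\end{proof}

\section{Supporting estimate for the lower bound}\label{app:ideal}

We verify \eqref{eq:t1}--\eqref{eq:t3} for an ideal batch. Each of the finitely many $O(\cdot)$ bounds below holds with any prescribed constant probability, by Chebyshev's inequality or Gaussian concentration. Under the prior, $|a|^2=\tau(1+O(s^{-1/2}))$ and $|b|^2=\tau(1+O(1/s))$. In particular, both are at most one.

The signs cancel in $g_jh_j^\top$. Before truncation, we can therefore write
\[
 W=m^{-1/2}\sum_j(a+\xi_j)(b+\zeta_j)^\top
\]
with independent standard Gaussian vectors $\xi_j,\zeta_j$.

Let $W_0=m^{-1/2}\sum_j\xi_j\zeta_j^\top$ and $S=m^{-1}\sum_j\xi_j\xi_j^\top$. Given $S$, the matrix $W_0$ is distributed as $S^{1/2}$ times a standard Gaussian $s\times s^2$ matrix. We have $\|S\|=O(s/k)$ and $\tr S=s+O(\sqrt{s/m})$. Thus $\|W_0\|=O(s^{3/2}/\sqrt k)$ and $\|W_0\|_F=s^{3/2}+O(s)$. Also, $\|W-W_0\|_F=O(s\sqrt\tau+\sqrt m\,\tau)=O(s)$. Since $s\le s^{3/2}/\sqrt k$, this proves \eqref{eq:t1}, and truncation does not occur.

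Put $t_j=\langle b,b+\zeta_j\rangle\sim\N(|b|^2,|b|^2)$. Then
\[
 Wb=m^{-1/2}\sum_jt_j\xi_j+\Bigl(m^{-1/2}\sum_jt_j\Bigr)a .
\]
Given the $t_j$, the first term is a spherical Gaussian with variance $m^{-1}\sum_jt_j^2=\tau(1+O(k^{-1/2}))$. Its norm is $\sqrt{\tau s}\,(1+O(k^{-1/2}))$. The second term has norm $O(\sqrt\tau)$. This proves \eqref{eq:t2}.

Finally, given $\mu$, the variable $a^\top Wb$ has mean $\sqrt m\,|a|^2|b|^2\ge29\tau$ and variance $|a|^2|b|^2(1+|a|^2+|b|^2)\le2\tau^2$. So \eqref{eq:t3} fails with probability at most $2/14^2$. A union bound gives total probability at least $0.95$.

\end{document}
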